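\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\operatorname{\mathbf{Proj}}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multiobjective Inertial Gradient Systems with Time Scaling\\ Select Properly Pareto Optimal Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertia and time scaling are used in multiobjective optimization to reach a weakly Pareto optimal solution faster. We show that they also change which solution is reached. For almost every smooth strongly convex problem with $m$ objectives and $n\ge\max\{m,2m-3\}$ variables, the multiobjective inertial proximal point method (MIPP) converges from almost every initial point to a \emph{properly} Pareto optimal solution, at which every objective has positive weight. The same holds for the multiobjective inertial gradient system with time scaling (MITS), provided that the gradients stay affinely independent along the trajectory. For the same problems, steepest descent and the proximal point method without inertia send an open set of initial points to improper solutions. In continuous time, the transition occurs exactly at critical damping. Along inertial orbits with a regular proper limit, all objective errors equal the merit function after a finite time. For MITS with damping $\alpha/t$ and scaling $t^p$, their exact order is $t^{-\alpha-p/2}$ for all $\alpha>0$ and $p\ge0$, unless the trajectory stops. We also obtain a selection theorem for the multiobjective accelerated gradient method.
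\end{abstract}

\section{Introduction}
Let $m\ge2$, write $[m]:=\{1,\dots,m\}$, and let $f_1,\dots,f_m:\R^n\to\R$ be strongly convex functions of class $C^3$. This paper concerns the problem
\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top.\tag{MOP}
\end{equation}
For $\theta$ in the unit simplex $\Delta^m$, put $f_\theta:=\sum_i\theta_if_i$. The minimizers of the functions $f_\theta$ form the Pareto set $\mathcal P$. Those obtained with all weights positive are the \emph{properly} Pareto optimal solutions of Geoffrion \cite{Geoffrion}. We call the others \emph{improper}. At an improper solution, some objective can be improved at a cost to the others that is an arbitrarily small fraction of the gain.

Descent methods, beginning with Fliege--Svaiter \cite{FS}, choose the weights anew at every step. With $C(x):=\mathbf{co}\{\nabla f_i(x):i\in[m]\}$, their continuous model is the system studied by Attouch--Goudou \cite{AGo}:
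\begin{equation}\label{MOG}
\dot x(t)+\proj_{C(x(t))}(0)=0.\tag{MOG}
\end{equation}
Attouch--Garrigos \cite{AGa} added inertia to it. Sonntag--Peitz \cite{SP} found an inertial system along which the merit function $u_0$ of \cite{TFYmerit} decays as $O(1/t^2)$. Following the scalar work of Attouch--Chbani--Riahi \cite{ACR}, Yin \cite{Yin} introduced its time-scaled version
\begin{equation}\label{MITS}
\frac\alpha t\dot x(t)+\proj_{\beta(t)C(x(t))+\ddot x(t)}(0)=0,\qquad t\ge1,\tag{MITS}
\end{equation}
which is the system of \cite{SP} when $\beta\equiv1$. The same paper proposes the discretization
\begin{equation}\label{MIPP}
\left\{\begin{aligned}
y_k&=x_k+b_k(x_k-x_{k-1}),\qquad x_1=x_0,\\
x_{k+1}&=\argmin_{z\in\R^n}\Big\{\max_{i\in[m]}\big(f_i(z)-f_i(x_k)\big)+\frac1{2s_k}\|z-y_k\|^2\Big\},
\end{aligned}\right.\tag{MIPP}
\end{equation}
with $\alpha\ge3$ and
\begin{equation}\label{eq:yin}
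b_k=\frac{k-1}{k+\alpha-1},\qquad s_k=\frac{k\beta_k}{k+\alpha-1},\qquad \beta_{k+1}=\frac{k(k+\alpha-1)}{(k+1)^2}\beta_k .
\end{equation}
For convex objectives and suitable scalings, it establishes the rates $O(1/(t^2\beta(t)))$ and $O(1/(k^2\beta_k))$, and the convergence of bounded orbits to weakly Pareto optimal solutions.

More recently, Huang \cite{Huang} proved $o(1/k^2)$ rates for the accelerated method of Tanabe--Fukuda--Yamashita \cite{TFY} under general momentum rules. Jiang--Luo \cite{JL} used Hessian-driven damping to reduce oscillations. The Tikhonov regularization of Bo\c t--Sonntag \cite{BS} selects a point of least norm among those with the limiting objective values. These results do not say where on the Pareto front the limit lies. That question matters whenever a front is computed from random initial points, as in the experiments of \cite{Yin}. A simple example suggests that inertia affects the answer.

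\begin{example}\label{ex}
Let $f_1(x)=\frac12\|x\|^2$ and $f_2(x)=\frac12\|x-a\|^2$ with $\|a\|=1$, and put $\xi=\ip ax$. The Pareto set is the segment $[0,a]$, and its endpoints are improper. The flow \eqref{MOG} sends the whole half-space $\{\xi<0\}$ to $0$. Along \eqref{MITS},
\[
\ddot\xi+\tfrac\alpha t\dot\xi+\beta(t)(\xi-\theta_2)=0,\qquad \theta_2\in[0,1],
\]
where $\theta_2=0$ if $\dot\xi>0$ and $\theta_2=1$ if $\dot\xi<0$. Take $\beta(t)=t^p$ and start at rest with $\xi_0<0$. Then $\xi$ overshoots $0$ and rises to $\kappa|\xi_0|$, where $\kappa=\kappa(\alpha,p)>0$. If this value is less than $1$, then $\xi$ stays there, and the limit is proper.
\end{example}

In general the coordinates do not decouple, and a trajectory might approach an improper solution through infinitely many changes of the active objectives. Moreover, distinct trajectories can merge, so the preimage of a null set need not be null. We ask:
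\begin{itemize}
\item \textbf{Question-1}: Does inertia keep \eqref{MITS} away from improper solutions, and how fast does each objective then converge?
\item \textbf{Question-2}: Does this selection survive discretization, in particular for \eqref{MIPP} with unbounded steps?
\end{itemize}
Let $Z$ be the closed set of points at which $\nabla f_1,\dots,\nabla f_m$ are affinely dependent. Below, ``almost every $F$'' means with probability one after an arbitrarily small smooth random perturbation of any given $F$ (Definition~\ref{def:ae}).

\begin{theorem}\label{thm:main}
Let $n\ge\max\{m,2m-3\}$. Fix parameters satisfying Assumption~\ref{ass}, for instance $\alpha>0$ and $\beta(t)=t^p$, $p\ge0$, in \eqref{MITS}, and \eqref{eq:yin} in \eqref{MIPP}. The following statements hold for almost every $F$.
\begin{enumerate}[label=(\roman*)]
\item For Lebesgue-almost every $x_0$, the sequence \eqref{MIPP} converges to a properly Pareto optimal solution $x^*$. For all large $k$,
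\[
f_1(x_k)-f_1(x^*)=\dots=f_m(x_k)-f_m(x^*)=u_0(x_k).
\]
\item For Lebesgue-almost every $x_0$, the same conclusions hold for any solution of \eqref{MITS} that starts at rest from $x_0$ and does not meet $Z$. The last proviso is automatic for $x_0$ in a neighborhood of $\mathcal P$.
\item There is a nonempty open set of initial points from which both \eqref{MOG} and \eqref{MIPP} with $b_k\equiv0$ converge to improper solutions.
\end{enumerate}
\end{theorem}

\subsection{Main contribution for Question-1}
Theorem~\ref{thm:main} rests on deterministic results that hold in every dimension and for all initial data. They require only that the limit be \emph{regular}, that is, have a unique multiplier.
\begin{itemize}
\item \textbf{Selection of the limit.} A trajectory that does not stop in finite time can have an improper limit only if that limit is \emph{silent}, which is an explicit algebraic degeneracy of the Hessian (Theorem~\ref{thm:select}).
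\item \textbf{Exact rate for every objective.} For $\beta(t)=t^p$ and $p<\alpha-3$, \cite{Yin} bounds a gap built from the smallest objective error by $o(t^{-2-p})$. At a proper limit we show that this gap vanishes eventually or is asymptotic to $c\,t^{-\alpha-p/2}$ with $c>0$, and that it controls every objective. No relation between $p$ and $\alpha$ is needed (Theorem~\ref{thm:rate}).
\item \textbf{Sharp threshold.} The selection persists for constant damping below the critical value of the slowest mode at the limit. It fails above that value, and it fails without inertia (Theorem~\ref{thm:sharp}).
\end{itemize}

We treat \eqref{MITS} as an oscillator with dry friction. For friction that does not depend on the position, Adly--Attouch--Cabot \cite{AAC} proved finite-time stabilization when the limiting force is interior to the friction set. Cabot \cite{Cabot} studied the boundary case and found, for isotropic friction, a viscosity threshold below which every solution stops. These are the closest precedents that we know, and Lemma~\ref{lem:lock} adapts the finite-time argument. Here the friction set $C(x)$ moves with $x$ and has empty interior when $m\le n$, so trajectories need not stop. Silence is a failure of the Hautus test \cite{Hautus}, and Lemma~\ref{lem:osc} is in the spirit of Brammer's criterion for positive controls \cite{Brammer}.

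\subsection{Main contribution for Question-2}
\begin{itemize}
\item \textbf{Selection by algorithms.} The same alternative holds for \eqref{MIPP}, with bounded or unbounded steps (Theorem~\ref{thm:mipp}). It also holds for the accelerated gradient method of \cite{TFY}, with superlinear convergence in place of stopping (Theorem~\ref{thm:ag}).
\item \textbf{Removal of the exceptions.} An orbit of \eqref{MIPP} or \eqref{MITS} determines its limit after a finite time, before it has met the Hessian there. We use this to show that the exceptional cases have probability zero. The restriction $n\ge2m-3$ is that of Hamada et al.\ \cite{Hamada}, who proved that $\mathcal P$ is then generically a smooth simplex disjoint from $Z$. The improper solutions form its boundary.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} describes the local geometry at a Pareto point, and Section~\ref{sec:aux} collects auxiliary lemmas. Section~\ref{sec:flow} treats \eqref{MITS} and Section~\ref{sec:algo} the algorithms. Theorem~\ref{thm:main} is proved in Section~\ref{sec:generic}. Section~\ref{sec:con} lists what remains open.

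\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Vector inequalities are componentwise, $\mathbf 1:=(1,\dots,1)^\top$, and $\partial\Delta^m$ is the set of weights with a zero entry. The number $\mu>0$ is a common modulus of strong convexity. An orbit \emph{stops} if it is eventually constant. The following assumption is in force unless we say otherwise.

\begin{assum}\label{ass}
In \eqref{MITS}, $\alpha>0$, and $\beta$ is positive, nondecreasing and $C^1$, with $\dot\beta=o(\beta^{3/2})$. In \eqref{MIPP}, $b_k\in[0,1]$, $b_k\to1$, the steps $s_k>0$ are nondecreasing, and $s_{k+1}/s_k\to1$.
\end{assum}
The parameters \eqref{eq:yin} qualify, because $s_{k+1}/s_k=\frac{(k+\alpha-1)^2}{(k+\alpha)(k+1)}\ge1$ for $\alpha\ge3$.

\subsection{Pareto optimality}
A \emph{multiplier} at $x^*$ is a $\lambda\in\Delta^m$ with $\nabla f_\lambda(x^*)=0$. By strong convexity, Pareto optimality, weak Pareto optimality and the existence of a multiplier are equivalent, and $\mathcal P$ is compact. A Pareto point is proper if and only if it has a multiplier $\lambda>0$ \cite{Geoffrion}. We call it \emph{regular} if it has exactly one multiplier. Every point of $\mathcal P\setminus Z$ is regular.

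At a regular point $x^*$ with multiplier $\lambda$ we use the notation
\begin{gather*}
I:=\{i:\lambda_i>0\},\qquad J:=[m]\setminus I,\qquad g_i:=\nabla f_i(x^*),\qquad g_\theta:=\textstyle\sum_i\theta_ig_i,\\
H:=\nabla^2f_\lambda(x^*),\qquad T:=\{g_i:i\in I\}^\perp .
\end{gather*}
Let $P$ be the orthogonal projection onto $T$. Define the positive definite operator $A:=PH|_T$ and the map $G:\R^J\to T$, $G\nu:=\sum_{j\in J}\nu_jPg_j$.

\begin{definition}
A regular improper point is \emph{silent} if some eigenvector of $A$ is orthogonal to $g_j$ for every $j\in J$.
\end{definition}

\begin{lemma}\label{lem:local}
Let $x^*$ be regular. Then $G\nu\ne0$ whenever $\nu\ge0$ and $\nu\ne0$. Moreover, uniformly for $\theta\in\Delta^m$ and $\|e\|\le1$,
\begin{align}
\|\theta-\lambda\|&=O\big(\|\nabla f_\theta(x^*+e)\|+\|e\|\big),\label{eq:mult}\\
P\nabla f_\theta(x^*+e)&=G\theta_J+PHe+O\big(\|e\|^2+\|e\|\,\|\theta-\lambda\|\big).\label{eq:expand}
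\end{align}
\end{lemma}
\begin{proof}
Consider the closed cone $D=\{\nu\in\R^m:\sum_i\nu_i=0,\ \nu_J\ge0\}$. If $g_\nu=0$ for some nonzero $\nu\in D$, then $\lambda+\varepsilon\nu$ is a second multiplier for small $\varepsilon>0$. By compactness, therefore, $\|\nu\|=O(\|g_\nu\|)$ on $D$. Taking $\nu=\theta-\lambda$ gives \eqref{eq:mult}.

If $\nu_J\ge0$ and $G\nu_J=0$, we can extend $\nu_J$ to $\nu\in\R^m$ with $g_\nu=0$. Adding a multiple of $\lambda$ puts $\nu$ in $D$, so $\nu_J=0$. Finally, \eqref{eq:expand} is Taylor's formula.
\end{proof}

\subsection{Merit function}
The merit function of \cite{TFYmerit} is $u_0(x):=\sup_z\min_i(f_i(x)-f_i(z))$. We say that $x$ is \emph{tied} to the regular point $x^*$ if
\begin{equation}\label{eq:tied}
f_i(x)-f_i(x^*)\ge f_\lambda(x)-f_\lambda(x^*)\qquad\text{for all }i\in[m].
\end{equation}
Averaging with the weights $\lambda$ shows that equality then holds for $i\in I$. We also have $\min_i(f_i(x)-f_i(x^*))\le u_0(x)\le f_\lambda(x)-f_\lambda(x^*)$. Hence a tied point satisfies
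\begin{equation}\label{eq:merit}
f_i(x)-f_i(x^*)=u_0(x)\qquad(i\in I).
\end{equation}
For a tied point $x=x^*+e$, Taylor's formula gives
\begin{equation}\label{eq:cone}
\ip{g_i}e=O(\|e\|^2)\quad(i\in I),\qquad \ip{g_j}e\ge-O(\|e\|^2)\quad(j\in J).
\end{equation}

\section{Solution trajectories and auxiliary lemmas}\label{sec:aux}
\subsection{Solution trajectories}
A solution of \eqref{MITS} is a $C^1$ curve with locally absolutely continuous derivative that satisfies the equation almost everywhere. Existence for Lipschitz gradients is proved in \cite{Yin}. We do not assume uniqueness.

As in \cite{SP}, the projection theorem shows that \eqref{MITS} is equivalent to $\ddot x+\frac\alpha t\dot x+\beta\nabla f_\theta(x)=0$, where $\theta(t)\in\Delta^m$ maximizes $\ip{\nabla f_\theta(x)}{\dot x}$. The weights can be chosen measurably. The maximizers do not change when $\dot x$ is multiplied by a positive number. Therefore the new time $\tau=\int_1^t\sqrt\beta$ transforms \eqref{MITS} exactly into
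\begin{equation}\label{DF}
\ddot x+\gamma\dot x+\nabla f_\theta(x)=0,\qquad \theta\in\operatorname*{argmax}_{\vartheta\in\Delta^m}\ip{\nabla f_\vartheta(x)}{\dot x},\tag{DF}
\end{equation}
with $\gamma=\beta^{-1/2}\big(\alpha/t+\dot\beta/(2\beta)\big)$. For solutions of \eqref{DF}, dots denote derivatives in $\tau\ge0$. We allow any damping with the following properties:
\begin{equation}\label{eq:gamma}
\begin{gathered}
\gamma\text{ is continuous and has a finite limit }\gamma_\infty,\\
\gamma\ge\rho\ \text{ for some positive nonincreasing }\rho\in C^1\text{ with }\textstyle\int_0^\infty\rho=\infty .
\end{gathered}
\end{equation}
For \eqref{MITS} they hold with $\gamma_\infty=0$ and $\rho=\alpha/(t\sqrt\beta)$. Positive constants also satisfy them.

\begin{lemma}\label{lem:conv}
Under \eqref{eq:gamma}, every solution of \eqref{DF} converges to some $x^*\in\mathcal P$, and $\dot x\to0$. The energies $\mathcal W_i:=f_i(x)+\frac12\|\dot x\|^2$ are nonincreasing.
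\end{lemma}
\begin{proof}
The choice of $\theta$ gives $\dot{\mathcal W}_i\le-\gamma\|\dot x\|^2$. Thus $x$ and $\dot x$ are bounded, and $\int\rho\|\dot x\|^2<\infty$. Let $z$ be a cluster point of $x$. The function $\omega:=\min_i(\mathcal W_i-f_i(z))$ is nonnegative and nonincreasing. By strong convexity,
\[
\ip{\nabla f_\theta(x)}{x-z}\ge\omega-\tfrac12\|\dot x\|^2+\tfrac\mu2\|x-z\|^2 .
\]
Hence the bounded function $q:=\ip{x-z}{\dot x}$ satisfies $\dot q\le C\|\dot x\|^2-\omega-\frac\mu4\|x-z\|^2$. Integration by parts shows that $\int_0^\tau\rho\dot q$ is bounded. It follows that
\[
\int_0^\infty\rho\,\big(\omega+\|x-z\|^2\big)<\infty .
\]
Since $\int\rho=\infty$, this cannot hold for two different cluster points. So $x\to z$. It also forces $\omega\to0$, and hence $\dot x\to0$. Integrating \eqref{DF} over $[\tau,\tau+1]$ and letting $\tau\to\infty$ gives $0\in C(z)$.
\end{proof}

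Put $h:=(f_2-f_1,\dots,f_m-f_1)$, so that $Dh$ is surjective exactly outside $Z$.

\begin{lemma}\label{lem:stab}
Let $x$ and $\tilde x$ solve \eqref{DF} for $F$ and $F+\varphi\mathbf 1$, respectively, with the same position and velocity at time $\tau'$. Suppose that
\begin{equation}\label{eq:N}
\tau'+\|x(\tau')\|+\|\dot x(\tau')\|\le N,\qquad Dh(x(\tau'))Dh(x(\tau'))^\top\succeq N^{-1}\Id .
\end{equation}
Then there are $\delta_0,C>0$ such that
\[
\|x-\tilde x\|\le C\sqrt\delta\,\sup\|\nabla\varphi\|\qquad\text{on }[\tau',\tau'+\delta]\text{ for all }\delta\le\delta_0 .
\]
They depend only on $N$, $\gamma$ and a bound for the $C^3$ norms of both maps on the ball of radius $N+1$. In particular, solutions are unique forward in time while they avoid $Z$.
\end{lemma}
\begin{proof}
Let $Q(x)$ be the square matrix whose rows are those of $Dh(x)$, followed by a fixed orthonormal basis of $\ker Dh(x(\tau'))$. For small $\delta_0$, both solutions have bounded velocity and acceleration, and stay in a ball on which $Q$ and $Q^{-1}$ are bounded in $C^2$. Put
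\[
w=Q(x)\dot x,\qquad M=(QQ^\top)^{-1},\qquad \eta=(\theta_2,\dots,\theta_m,0,\dots,0)^\top .
\]
Since $\nabla f_\theta=\nabla f_1+Q^\top\eta$, we have
\[
M\dot w+\eta=M\big(DQ[\dot x]\dot x-\gamma w-Q\nabla f_1\big),\qquad \dot x=Q^{-1}w .
\]
The right-hand sides are Lipschitz in $(x,w)$. For $\tilde x$ the first has the additional term $-MQ\nabla\varphi$.

The vectors $\eta$ and $\tilde\eta$ maximize $\ip\cdot w$ and $\ip\cdot{\tilde w}$ over the same set, so $\ip{\eta-\tilde\eta}{w-\tilde w}\ge0$. Consequently
\[
R:=\|x-\tilde x\|^2+\ip{M(x)(w-\tilde w)}{w-\tilde w}
\]
satisfies $\dot R\le C(R+\sup\|\nabla\varphi\|^2)$ and $R(\tau')=0$. Gronwall's lemma completes the proof.
\end{proof}

\subsection{An oscillation lemma}
All three selection theorems reduce to the next lemma. We use P\'olya's theorem \cite[Theorem 56]{HLP}: if a real homogeneous polynomial in $(X,Y)$ is positive on the segment $\Delta^2$, then its product with $(X+Y)^N$ has all coefficients strictly positive for every large $N$.

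\begin{lemma}\label{lem:osc}
Let $x^*$ be regular and improper. Let $\pi,\varpi$ be real polynomials of degree at most two without a common complex root, and write
\[
\Lambda(\zeta):=\pi(\zeta)\Id+\varpi(\zeta)A=\Lambda_0+\Lambda_1\zeta+\Lambda_2\zeta^2 .
\]
Assume that $\Lambda_2$ and all $\Lambda(\zeta)$, $\zeta\ge0$, are positive definite. Suppose that vectors $w_k\in T$, not all zero, and $\nu_k\in\R^J$ satisfy
\begin{equation}\label{eq:rec}
\Lambda_0w_k+\Lambda_1w_{k+1}+\Lambda_2w_{k+2}+G\nu_k=0,\qquad \nu_k\ge0,\qquad G^\top w_k\ge0\qquad(k\ge0).
\end{equation}
Then $x^*$ is silent.
\end{lemma}
\begin{proof}
The operator $\widehat\Lambda:=X^2\Lambda_0+XY\Lambda_1+Y^2\Lambda_2$ is positive definite for $(X,Y)\in\Delta^2$. Put $K:=G^\top\widehat\Lambda^{-1}G$. At a fixed $(X,Y)$, a minimizer $\psi$ of $\ip{K\psi}\psi$ over the unit simplex of $\R^J$ satisfies $(K\psi)_j\ge\ip{K\psi}\psi$ for all $j$. The right-hand side is positive by Lemma~\ref{lem:local}. So the open convex set $\{\psi:\psi>0,\ K\psi>0\}$ is nonempty.

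A partition of unity gives a continuous selection from these sets. Its Bernstein approximation of high degree is a homogeneous polynomial vector $\psi(X,Y)$ with $\psi>0$ and $K\psi>0$ on $\Delta^2$. Define
\[
\Psi:=(X+Y)^N(\operatorname{adj}\widehat\Lambda)\,G\psi,\qquad q:=(X+Y)^N(\det\widehat\Lambda)\,\psi .
\]
These are homogeneous polynomials, of degrees $d$ and $d+2$ say. They satisfy
\[
\widehat\Lambda\Psi=Gq,\qquad G^\top\Psi=(X+Y)^N(\det\widehat\Lambda)K\psi .
\]
Let $\Psi_l$ and $q_l$ be the coefficients of the monomials of degree $l$ in $Y$, with $\Psi_l=0$ unless $0\le l\le d$. Then $\Lambda_0\Psi_l+\Lambda_1\Psi_{l-1}+\Lambda_2\Psi_{l-2}=Gq_l$. For large $N$, P\'olya's theorem gives $q_l>0$ for $0\le l\le d+2$ and $G^\top\Psi_l>0$ for $0\le l\le d$.

Take the inner product of the recurrence at index $k+l$ with $\Psi_l$, and sum over $l$. Since the $\Lambda_i$ are symmetric,
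\[
\sum_{l=0}^{d+2}\ip{q_l}{G^\top w_{k+l}}+\sum_{l=0}^{d}\ip{G^\top\Psi_l}{\nu_{k+l}}=0 .
\]
Every term is nonnegative. Hence $G^\top w_k=0$ and $\nu_k=0$ for all $k$.

The complex span of the pairs $(w_k,w_{k+1})$ is therefore a nonzero invariant subspace of the map $(w,w')\mapsto(w',-\Lambda_2^{-1}(\Lambda_0w+\Lambda_1w'))$. It contains an eigenvector $(v,\zeta v)$, for which $v\ne0$, $G^\top v=0$ and $\Lambda(\zeta)v=0$. As $\pi$ and $\varpi$ have no common root, $\varpi(\zeta)\ne0$, so $v$ is an eigenvector of $A$. Its real or imaginary part shows that $x^*$ is silent.
\end{proof}

\section{Asymptotic and convergence analysis}\label{sec:flow}
In the first three subsections, $x$ solves \eqref{DF} under \eqref{eq:gamma}, and its limit $x^*$ is regular. We put
\[
e:=x-x^*,\qquad r:=\|e\|+\|\dot x\|,\qquad U:=f_\lambda(x)-f_\lambda(x^*),\qquad E:=U+\tfrac12\|\dot x\|^2 .
\]
By Lemma~\ref{lem:conv}, $r\to0$ and $E$ is nonincreasing. Also, $E$ is bounded above and below by positive multiples of $r^2$.

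\subsection{Ties in finite time}
\begin{lemma}\label{lem:lock}
For all large $\tau$, the point $x(\tau)$ is tied to $x^*$. For almost all large $\tau$, we have $\|\theta-\lambda\|=O(r)$ and $\dot E=-\gamma\|\dot x\|^2$.
\end{lemma}
\begin{proof}
Put $\phi_i:=\ip{\nabla f_i(x)}{\dot x}$, $\bar\phi:=\max_i\phi_i$ and $S:=\{i:\phi_i=\bar\phi\}$. These functions are locally Lipschitz, and $\theta$ is supported in $S$. By \eqref{DF},
\begin{equation}\label{eq:phi}
\dot\phi_i=-\ip{g_i}{g_\theta}+O(r).
\end{equation}
At almost every time, $\dot\phi_i=\dot{\bar\phi}$ for $i\in S$, because $\bar\phi-\phi_i$ has a minimum there. Averaging \eqref{eq:phi} with $\theta$ and with $\lambda$ gives
\[
\dot{\bar\phi}=-\|g_\theta\|^2+O(r),\qquad \dot\phi_\lambda=O(r).
\]
Let $V:=\bar\phi-\phi_\lambda\ge0$. Where $V>0$, some $i\in I$ lies outside $S$, so $\theta_i=0$. Then \eqref{eq:mult} with $e=0$ bounds $\|g_\theta\|$ away from zero. At late times, therefore, $\dot V\le-c<0$ almost everywhere on $\{V>0\}$. It follows that $V\equiv0$ after a finite time.

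From then on each $(f_i-f_\lambda)(x)$ is nonincreasing, hence at least its limit. This is \eqref{eq:tied}. Also $\dot E=-V-\gamma\|\dot x\|^2=-\gamma\|\dot x\|^2$.

Finally, $\dot{\bar\phi}=\dot\phi_\lambda=O(r)$, so \eqref{eq:phi} gives $\ip{g_i}{g_\theta}=O(r)$ for all $i\in S$. The vector $g_\theta$ lies in the span of these $g_i$, and there are finitely many possible sets $S$. Thus $g_\theta=O(r)$, and \eqref{eq:mult} gives the bound on $\theta-\lambda$.
\end{proof}

\subsection{Selection of the limit}
\begin{theorem}\label{thm:select}
Suppose that $x$ does not stop and that $x^*$ is improper. Let $a_1$ be the least eigenvalue of $A$. If $\gamma_\infty<2\sqrt{a_1}$, then $x^*$ is silent. In particular, if a solution of \eqref{MITS} has a regular limit, then it stops, or the limit is proper, or the limit is silent.
\end{theorem}
\begin{proof}
Since $x$ does not stop, $E$ and $r$ never vanish. Define
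\[
y_k:=\frac{e(k+\cdot)}{r(k)},\qquad \eta_k:=\frac{\theta_J(k+\cdot)}{r(k)} .
\]
By Lemma~\ref{lem:lock} and the monotonicity of $E$, for large $k$ these are bounded in $W^{2,\infty}(0,\infty)$ and $L^\infty(0,\infty)$, respectively. Along a subsequence, $y_k\to y$ in $C^1_{\rm loc}$, and $\ddot y_k\to\ddot y$ and $\eta_k\to\eta$ weakly-$*$. We have $\|y(0)\|+\|\dot y(0)\|=1$. By \eqref{eq:cone}, $y$ takes values in $T$ and $G^\top y\ge0$. Projecting \eqref{DF} and using \eqref{eq:expand}, we get
\begin{equation}\label{eq:lin}
\ddot y+\gamma_\infty\dot y+Ay+G\eta=0,\qquad \eta\ge0 .
\end{equation}

Let $\kappa_l(\tau):=\exp(-\tau)\tau^l/l!$, $w_l:=\int_0^\infty\kappa_ly$ and $\nu_l:=\int_0^\infty\kappa_{l+2}\eta$. Then $G^\top w_l\ge0$ and $\nu_l\ge0$. The $w_l$ are not all zero, since up to sign they are the Taylor coefficients at $1$ of the Laplace transform of $y$.

We have $\dot\kappa_{l+1}=\kappa_l-\kappa_{l+1}$ and $\kappa_{l+2}(0)=\dot\kappa_{l+2}(0)=0$. Integrating \eqref{eq:lin} against $\kappa_{l+2}$ therefore gives \eqref{eq:rec} with
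\[
\pi(\zeta)=(\zeta-1)^2+\gamma_\infty\zeta(\zeta-1),\qquad \varpi(\zeta)=\zeta^2 .
\]
For $a\ge a_1$, the form $X^2+\gamma_\infty XY+aY^2$ is positive definite. Evaluating it at $(\zeta-1,\zeta)$ and at $(1,1)$ shows that $\Lambda(\zeta)$ and $\Lambda_2$ are positive definite. Since $\pi(0)=1$, Lemma~\ref{lem:osc} applies.
\end{proof}

\begin{remark}
Both exceptions occur in Example~\ref{ex}. From $x_0=-a/\kappa$ the trajectory stops at $a$. From a nonzero $x_0\perp a$ it converges, without stopping, to the silent point $0$.
\end{remark}

\subsection{Exact convergence rate}
\begin{theorem}\label{thm:rate}
Let $\alpha>0$ and $\beta(t)=t^p$ with $p\ge0$. Let $x$ solve \eqref{MITS} and have a regular proper limit $x^*$. Then $f_i(x(t))-f_i(x^*)=u_0(x(t))$ for all $i\in[m]$ and all large $t$. If $x$ does not stop, there is $c\in(0,\infty)$ such that
\[
u_0(x(t))+\frac1{2t^p}\Big\|\frac{dx}{dt}\Big\|^2\sim\frac c{t^{\alpha+p/2}},
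\]
and $\limsup_{t\to\infty}t^{\alpha+p/2}(f_i(x(t))-f_i(x^*))\in(0,\infty)$ for every $i$.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:lock} and \eqref{eq:merit}, as $I=[m]$. The displayed quantity is then $E$. We work in the time $\tau$, in which $\gamma=c_1/(\tau+c_2)$ with $c_1,c_2>0$, and $\exp\int_0^\tau\gamma=t^{\alpha+p/2}$.

By \eqref{eq:cone}, $\ip{\nabla f_i(x)}e=O(r^2)$ for all $i$. Together with $\theta-\lambda=O(r)$, this gives
\[
\ip{\nabla f_\theta(x)}e=\ip{\nabla f_\lambda(x)}e+O(r^3)=2U+O(r^3).
\]
Put $\widetilde E:=E+\frac\gamma2\ip e{\dot x}=(1+O(\gamma))E$. Using $\dot E=-\gamma\|\dot x\|^2$, we find
\begin{align*}
\dot{\widetilde E}&=-\gamma\|\dot x\|^2+\tfrac\gamma2\big(\|\dot x\|^2-2U\big)+O\big((|\dot\gamma|+\gamma^2)E+\gamma E^{3/2}\big),\\
\tfrac d{d\tau}\ln\widetilde E&=-\gamma+O\big(|\dot\gamma|+\gamma^2+\gamma\sqrt E\big).
\end{align*}
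The last error term is $o(\gamma)$, so $E$ is bounded by a negative power of $\tau$. The error term is therefore integrable, and $\ln\widetilde E+\int_0^\tau\gamma$ has a finite limit. This proves the asymptotic formula. If $U=o(E)$, then $\dot E=-(2+o(1))\gamma E$, which contradicts that formula.
\end{proof}

\subsection{Failure of selection without oscillations}
\begin{theorem}\label{thm:sharp}
Let $x^*\in\mathcal P\setminus Z$ have $J=\{m\}$, and suppose that it is not silent.
\begin{enumerate}[label=(\roman*)]
\item There is an open set with $x^*$ in its closure from which \eqref{MOG}, and \eqref{MIPP} with $b_k\equiv0$, converge to improper solutions.
\item For every constant $\gamma>2\sqrt{a_1}$, some solution of \eqref{DF} converges to $x^*$ without stopping.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $x^*$ is not silent, $a_1$ is simple and has a unit eigenvector $v$ with $\ip{g_m}v>0$.

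(i) Let $z(x)$ minimize $\max_{i<m}(f_i(\cdot)-f_i(x))$. By strong convexity this map is continuous, and $z(x^*)=x^*$. For $x$ near $x^*$, the point $z=z(x)$ is improper and lies outside $Z$. Its multiplier $\lambda_z$ is close to $\lambda$, hence positive on $[m-1]$. Thus $x$ belongs to
\[
\mathcal M_z:=\{x':f_i(x')-f_i(z)\text{ does not depend on }i<m\}.
\]
A subscript $z$ will denote the local data at $z$, which vary continuously. Near $z$, the set $\mathcal M_z$ is a manifold with tangent space $T_z$. It has the coordinate $u=P_z(x-z)$, and $x-z=u+O(\|u\|^2)$. All estimates below are uniform for $z$ near $x^*$ and steps $s\ge s_1$.

First apply both methods to $f_1,\dots,f_{m-1}$ only. For the flow, $\|\nabla f_\theta(x)\|\le\|\nabla f_{\lambda_z}(x)\|=O(\|u\|)$. A proximal step $x\mapsto x^+$ does not increase $f_{\lambda_z}$, so $x^+-z=O(\|u\|)$ and $\nabla f_\theta(x^+)=(x-x^+)/s=O(\|u\|)$. In both cases $\theta-\lambda_z=O(\|u\|)$. All $m-1$ weights are then positive, so these objectives change by equal amounts and $\mathcal M_z$ is preserved. By \eqref{eq:expand},
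\[
\dot u=-A_zu+O(\|u\|^2),\qquad u^+=(\Id+sA_z)^{-1}u+O(\|u\|\,\|u^+\|).
\]

Write $u=\sigma v_z+w$ with $w\perp v_z$. Let $a<a'$ be the two least eigenvalues of $A_z$; if $\dim T=1$, omit $w$ and $a'$. On the cone $\mathcal K_z:=\{\|w\|<\varepsilon\sigma,\ \sigma<\delta\}$, with $\varepsilon\le1$, we have
\begin{gather*}
\dot\sigma=-a\sigma+O(\sigma^2),\qquad \tfrac d{dt}\|w\|\le-a'\|w\|+O(\sigma^2),\\
\sigma^+=\frac{1+O(\sigma)}{1+sa}\,\sigma,\qquad \|w^+\|\le\frac{\|w\|}{1+sa'}+O(\sigma\sigma^+).
\end{gather*}
For fixed $\varepsilon$ and small $\delta$, both dynamics therefore preserve $\mathcal K_z$ and converge to $z$. In this cone, the derivative or increment of $f_m-f_1$ equals
\[
-\sigma\big(c\,\ip{\nabla f_m(z)}{v_z}+O(\varepsilon+\delta)\big),\qquad c=a\quad\text{or}\quad c=\frac{sa}{1+sa},
\]
respectively. It is negative if $\varepsilon$, and then $\delta$, is small.

Hence the weights $(\theta,0)$ satisfy the optimality conditions for all $m$ objectives, and these orbits are orbits of the full methods. Near the flow line, the field of \eqref{MOG} is minus the projection of $0$ onto the affine hull of $\nabla f_1,\dots,\nabla f_{m-1}$. This field is $C^1$, so there is no other solution. Finally, the set of $x$ near $x^*$ with $P_{z(x)}(x-z(x))\in\mathcal K_{z(x)}$ is open, and it contains points of $\mathcal M_{x^*}$ arbitrarily close to $x^*$.

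(ii) For a position in $\mathcal M_{x^*}$ and a tangent velocity, choose $\theta$ with $\sum_i\theta_i=1$ and $\theta_m=0$ so that the acceleration $-\gamma\dot x-\nabla f_\theta(x)$ keeps the motion on $\mathcal M_{x^*}$. By affine independence, this determines $\theta$ as a $C^1$ function of the state, equal to $\lambda$ at $(x^*,0)$. So $\theta\in\Delta^m$ nearby, and
\[
\ddot u+\gamma\dot u+Au=O(\|u\|^2+\|\dot u\|^2).
\]
The linear part has the simple eigenvalue $-\omega=-\gamma/2+\sqrt{\gamma^2/4-a_1}<0$, with eigenvector $(v,-\omega v)$. All its other eigenvalues have smaller real part. The cone argument of (i) applies to $(u,\dot u)$, with an adapted norm on the complementary invariant subspace. In a narrow cone about $(v,-\omega v)$ we again have $\frac d{d\tau}(f_m-f_1)(x)<0$. The motion thus solves \eqref{DF} and tends to $x^*$ without stopping.
\end{proof}

\section{Inertial proximal point and gradient methods}\label{sec:algo}
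\subsection{The proximal point method}
The step of \eqref{MIPP} is characterized by the existence of $\theta_k\in\Delta^m$ with
\begin{equation}\label{eq:opt}
x_{k+1}-y_k+s_k\nabla f_{\theta_k}(x_{k+1})=0,\qquad \operatorname{supp}\theta_k\subseteq\operatorname*{argmax}_i\big(f_i(x_{k+1})-f_i(x_k)\big).
\end{equation}

\begin{theorem}\label{thm:mipp}
Every sequence generated by \eqref{MIPP} converges to some $x^*\in\mathcal P$. Suppose that $x^*$ is regular. Then $x_k$ is tied to $x^*$ for all large $k$. Moreover, the sequence stops, or $x^*$ is proper, or $x^*$ is silent.
\end{theorem}
\begin{proof}
\emph{Convergence.} Put $v_k=x_k-x_{k-1}$. By \eqref{eq:opt} and strong convexity,
\[
f_i(x_{k+1})-f_i(x_k)\le f_{\theta_k}(x_{k+1})-f_{\theta_k}(x_k)\le\frac{\ip{b_kv_k-v_{k+1}}{v_{k+1}}}{s_k}-\frac\mu2\|v_{k+1}\|^2 .
\]
Hence $f_i(x_k)+\|v_k\|^2/(2s_k)$ decreases by at least $\frac\mu2\|v_{k+1}\|^2$ at step $k$. It follows that $(x_k)$ is bounded, $v_k\to0$, $F(x_k)$ converges and $\nabla f_{\theta_k}(x_{k+1})\to0$. So every cluster point minimizes some weighted sum, and all cluster points have the same image under $F$. By strong convexity they coincide.

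\emph{Ties.} By \eqref{eq:mult}, $\theta_k\to\lambda$, so eventually $I\subseteq\operatorname{supp}\theta_k$. Then each $(f_i-f_\lambda)(x_k)$ is nonincreasing, which gives \eqref{eq:tied}.

\emph{Selection.} Put $e_k=x_k-x^*$. For large $k$, \eqref{eq:tied} gives $F(x_{k+1})\ge F(x^*)$, and so $\ip{\nabla f_{\theta_k}(x_{k+1})}{e_{k+1}}\ge\frac\mu2\|e_{k+1}\|^2$. Taking the inner product of \eqref{eq:opt} with $e_{k+1}$, we get $(1+\mu s_k/2)\|e_{k+1}\|\le\|y_k-x^*\|$. With \eqref{eq:opt} and \eqref{eq:mult}, this yields
\begin{equation}\label{eq:step}
\|e_{k+1}\|+\|\theta_k-\lambda\|\le\frac C{s_k}\big(\|e_k\|+\|e_{k-1}\|\big).
\end{equation}

Suppose that $x^*$ is improper and that the sequence does not stop. Then $r_k:=\|e_{k-1}\|+\sqrt{s_k}\|e_k\|>0$ for large $k$. For $l\ge0$ define
\[
w_l^k:=\frac{s_k^{l/2}\,e_{k+l-1}}{r_k},\qquad \nu_l^k:=\frac{s_k^{l/2+1}\,(\theta_{k+l})_J}{r_k}.
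\]
We have $\|w_0^k\|+\|w_1^k\|=1$, and \eqref{eq:step} gives
\[
\|w_{l+2}^k\|+\|\nu_l^k\|\le C\big(s_1^{-1/2}\|w_{l+1}^k\|+\|w_l^k\|\big).
\]
Along a diagonal subsequence, $w_l^k\to w_l$ and $\nu_l^k\to\nu_l\ge0$ for every $l$. By \eqref{eq:cone}, $w_l\in T$ and $G^\top w_l\ge0$.

Let $\varepsilon:=\lim s_k^{-1/2}\ge0$. Multiply \eqref{eq:opt} at index $k+l$ by $s_k^{l/2}/r_k$ and apply $P$. Using \eqref{eq:expand}, $b_k\to1$ and $s_{k+l}/s_k\to1$, we obtain
\[
w_l-2\varepsilon w_{l+1}+\varepsilon^2w_{l+2}+Aw_{l+2}+G\nu_l=0 .
\]
Lemma~\ref{lem:osc} applies with $\pi(\zeta)=(\varepsilon\zeta-1)^2$ and $\varpi(\zeta)=\zeta^2$.
\end{proof}

\subsection{The accelerated gradient method}
For smooth objectives, the method of \cite{TFY} uses the same extrapolation $y_k$ and the step
\begin{equation}\label{AG}
\begin{gathered}
x_{k+1}=\argmin_z\Big\{\max_i\ell_{i,k}(z)+\frac1{2s}\|z-y_k\|^2\Big\},\\
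\ell_{i,k}(z):=f_i(y_k)+\ip{\nabla f_i(y_k)}{z-y_k}-f_i(x_k).
\end{gathered}\tag{AG}
\end{equation}

\begin{theorem}\label{thm:ag}
Let the gradients be $L$-Lipschitz, let $0<s<1/L$, and let $b_k\in[0,1]$ tend to $1$. Then \eqref{AG} converges to some $x^*\in\mathcal P$. If $x^*$ is regular, then the convergence is Q-superlinear (possibly finite), or $x^*$ is proper, or $x^*$ is silent.
\end{theorem}
\begin{proof}
We have $d_k:=x_{k+1}-y_k=-s\nabla f_{\theta_k}(y_k)$, where $\theta_k$ is supported on the maximizers of $i\mapsto\ell_{i,k}(x_{k+1})$. Also
\begin{equation}\label{eq:model}
0\le f_i(x_{k+1})-f_i(x_k)-\ell_{i,k}(x_{k+1})\le\tfrac L2\|d_k\|^2 .
\end{equation}
Averaging with $\theta_k$ and using strong convexity gives
\[
\max_i\ell_{i,k}(x_{k+1})\le-\tfrac1s\ip{d_k}{x_{k+1}-x_k}-\tfrac\mu2\|y_k-x_k\|^2 .
\]
Hence $\mathcal W_{i,k}:=f_i(x_k)+\|x_k-x_{k-1}\|^2/(2s)$ satisfies
\begin{equation}\label{eq:agE}
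\mathcal W_{i,k+1}\le\mathcal W_{i,k}-\frac{1-sL}{2s}\|d_k\|^2-\frac\mu2\|y_k-x_k\|^2 .
\end{equation}
Convergence follows as in Theorem~\ref{thm:mipp}.

Let $x^*$ be regular, and put $e_k=x_k-x^*$ and $r_k=\|e_k\|+\|e_{k-1}\|$. Averaging \eqref{eq:agE} with $\lambda$ gives $\|e_{k+1}\|^2+\sum_{j\ge k}\|d_j\|^2=O(r_k^2)$. Then \eqref{eq:mult} gives $\theta_k-\lambda=O(r_k)$, so eventually $I\subseteq\operatorname{supp}\theta_k$. By \eqref{eq:model}, the increment of each $f_i-f_\lambda$ at a late step $j$ is at most $\frac L2\|d_j\|^2$. Summing over $j\ge k$ shows that $\ip{g_i}{e_k}\ge-O(r_k^2)$ for all $i$. Since $g_\lambda=0$, it follows that $\ip{g_i}{e_k}=O(r_k^2)$ for $i\in I$.

Suppose that $x^*$ is improper and that the convergence is not superlinear. Then $\|e_k\|>c\|e_{k-1}\|$ for some $c>0$ and infinitely many $k$. For these $k$ and each fixed $l$, we have $r_{k+l}=O(\|e_k\|)$. Along a subsequence, the limits
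\[
w_l:=\lim\frac{e_{k+l}}{\|e_k\|}\in T,\qquad \nu_l:=\lim\frac{s\,(\theta_{k+l+1})_J}{\|e_k\|}\ge0
\]
exist. They satisfy $\|w_0\|=1$, $G^\top w_l\ge0$ and
\[
w_{l+2}=(\Id-sA)(2w_{l+1}-w_l)-G\nu_l .
\]
This is \eqref{eq:rec} with $\pi(\zeta)=(\zeta-1)^2$ and $\varpi(\zeta)=s(2\zeta-1)$. Here $\Lambda_2=\Id$, and $\Lambda(\zeta)=(\zeta-1)^2(\Id-sA)+\zeta^2sA$ is positive definite. Lemma~\ref{lem:osc} applies.
\end{proof}

\section{Generic objectives and initial points}\label{sec:generic}
\subsection{Random perturbations}
Enumerate the open balls with rational centers $c_l$ and rational radii $\rho_l$ as $B_l$. Let $\widehat B_l$ be the closed ball with center $c_l$ and radius $2\rho_l$. Fix a smooth function $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$, and put $\chi_l:=\chi((\cdot-c_l)/\rho_l)$. Let $\mathcal Q$ be the space of polynomial maps $\R^n\to\R^m$ of degree at most two.

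\begin{definition}\label{def:ae}
Given a strongly convex $C^3$ map $F^0$, set
\[
F:=F^0+\sum_l\chi_l\Pi_l ,
\]
where the $\Pi_l$ are independent and uniformly distributed in balls about $0$ in $\mathcal Q$. The radii of these balls are taken so small that $\sum_l\sup_{\Pi_l}\|\chi_l\Pi_l\|_{C^k}$ is finite for every $k$, and that all resulting maps have a common modulus of strong convexity. A property holds for \emph{almost every $F$} if it has probability one for every $F^0$ and every such choice of radii.
\end{definition}
The perturbation can be made arbitrarily small in any $C^k$ norm. This notion is a form of prevalence \cite{HSY}.

We write a $2$-jet as $(x,(\phi_i,g_i,H_i)_{i\in[m]})$, listing the point, the values, the gradients and the Hessians. The next lemma is a standard form of transversality.

\begin{lemma}\label{lem:jet}
Fix $l$ and all $\Pi_{l'}$ with $l'\ne l$. Let $\Sigma$ be a semialgebraic set of $2$-jets of codimension greater than $n$. Then, for almost every $\Pi_l$, no jet of $F$ at a point of $B_l$ belongs to $\Sigma$.
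\end{lemma}
\begin{proof}
On $B_l$ we have $F=\widetilde F+\Pi_l$, where $\widetilde F\in C^3$ is fixed. To a jet based at $x$, assign the unique $\Pi\in\mathcal Q$ for which $\widetilde F+\Pi$ has that jet at $x$. This assignment is $C^1$, and $\dim\Sigma<\dim\mathcal Q$. So the image of $\Sigma$ is null.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
All events below are projections of Borel sets in Polish spaces. They are thus measurable for the completed measures, and Fubini's theorem applies.

\medskip\noindent\emph{Step 1: the Pareto set.}
At a point of $\mathcal P\cap Z$, the gradients have rank at most $m-2$. This condition has codimension $2(n-m+2)>n$. By Lemma~\ref{lem:jet}, $\mathcal P\cap Z=\emptyset$ almost surely, as in \cite{Hamada}. Then all Pareto points are regular, and the improper ones form a compact set.

Next, fix affinely independent $g_i$ and $\lambda\in\partial\Delta^m$ with $g_\lambda=0$, and take $j\in J$. Then $Pg_j\ne0$. Silence implies that
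\[
\det\big(Pg_j,\ APg_j,\ \dots,\ A^{\dim T-1}Pg_j\big)=0,
\]
where the determinant is taken in $T$. This is a nontrivial polynomial equation for the Hessians. So silence adds at least one to the codimension.

For a fixed $\lambda$, the equation $g_\lambda=0$ has codimension $n$. Thus the minimizer of $f_1+\dots+f_{m-1}$ is almost surely not silent, and Theorem~\ref{thm:sharp}(i) proves (iii).

\medskip\noindent\emph{Step 2: locality.}
Fix $x_0$. By an \emph{orbit} we mean either the sequence \eqref{MIPP}, or a solution of \eqref{DF}, with the damping obtained from \eqref{MITS}, that starts from $(x_0,0)$ and avoids $Z$. Call $B_l$ \emph{unvisited} up to a given time if the orbit avoids $\widehat B_l$ up to and including that time.

Fix all coefficients other than $\Pi_l$. If $B_l$ is unvisited up to some time for one value of $\Pi_l$, then that piece of the orbit, and the values of $F$ along it, are the same for every value of $\Pi_l$. Indeed, the piece still satisfies \eqref{eq:opt} or \eqref{DF}. Uniqueness follows from strong convexity of the subproblem, or from Lemma~\ref{lem:stab}.

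\medskip\noindent\emph{Step 3: almost surely, no iterate is an improper solution.}
For a prescribed point $y$, the jets with $x=y$ and $g_\lambda=0$ for some $\lambda\in\partial\Delta^m$ have codimension at least $2n-(m-2)>n$. In particular, $x_0$ is almost surely not improper.

Suppose that $x_{k+1}$ is the first improper iterate. It differs from the earlier ones, so it lies in a ball $B_l$ that is unvisited up to time $k$. Fix $k$, $l$ and the coefficients other than $\Pi_l$. By Step 2, $y_k$ and $F(x_k)$ are then fixed. The jet at $x_{k+1}$ satisfies
\[
g_\lambda=0,\qquad s_kg_\theta=y_k-x,\qquad \phi_i-f_i(x_k)\text{ does not depend on }i\in S,
\]
for some $\lambda\in\partial\Delta^m$ and some $\theta\in\Delta^m$ with support $S$.

If $\theta=\lambda$, then $x=y_k$, which is the case just treated. Otherwise $\theta$ and $\lambda$ are linearly independent, and we have $2n+|S|-1$ independent affine equations. The pair $(\theta,\lambda)$ has at most $(|S|-1)+(m-2)$ parameters. The codimension is again at least $2n-m+2>n$. Lemma~\ref{lem:jet} and a countable union over $k$, $l$ and $S$ prove the claim.

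\medskip\noindent\emph{Step 4: almost surely, no continuous orbit meets an improper solution.}
For each integer $N$ we fix below a number $\delta_N>0$, independent of the coefficients. Suppose that an orbit first meets an improper solution at time $\tau^*>0$. By compactness, \eqref{eq:N} holds for some $N$ and all $\tau'\le\tau^*$. Choose a rational $\tau'\ge0$ with $\tau'<\tau^*<\tau'+\delta_N$, and then a ball $B_l\ni x(\tau^*)$ that is unvisited up to $\tau'$. It suffices to show that this event is null for fixed $N$, $\tau'$ and $l$.

Fix the coefficients other than $\Pi_l$. Write $\Pi_l=\Pi+\ip a{\cdot-c_l}\mathbf 1$, where $a\in\R^n$ and $\Pi$ lies in a complementary subspace, and fix $\Pi$ too. Let $a$ and $\tilde a$ belong to the event. Denote the corresponding objectives, orbits, meeting times and multipliers by $F,x,\tau,\lambda$ and $\widetilde F,\tilde x,\tilde\tau,\tilde\lambda$.

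By Step 2, the orbits agree up to $\tau'$. Moreover $\widetilde F-F=\varphi\mathbf 1$ with $\varphi=\chi_l\ip{\tilde a-a}{\cdot-c_l}$. We have $\sup\|\nabla\varphi\|\le C\|a-\tilde a\|$, where $C$ depends only on $\chi$. Both meeting points lie in $B_l$, so
\[
a-\tilde a=\nabla f_{\tilde\lambda}(\tilde x(\tilde\tau))-\nabla f_\lambda(x(\tau)).
\]
The maps in Definition~\ref{def:ae} are uniformly bounded in $C^3$ on bounded sets. Lemma~\ref{lem:stab} therefore gives, for small $\delta_N$,
\[
\|a-\tilde a\|\le C_N\big(\|\lambda-\tilde\lambda\|+|\tau-\tilde\tau|+\sqrt{\delta_N}\,\|a-\tilde a\|\big),
\]
where $C_N$ is independent of $l$, $\delta_N$ and the coefficients. Choose $\delta_N$ so small that also $C_N\sqrt{\delta_N}\le\frac12$. Then $a$ is a Lipschitz function of $(\tau,\lambda)$ on a subset of $\R\times\partial\Delta^m$. That set has dimension $m-1<n$, so these values of $a$ form a null set.

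\medskip\noindent\emph{Step 5: almost surely, the limit is proper.}
Suppose that an orbit has an improper limit $x^*$. Outside the null events of Steps 1, 3 and 4, we have $x^*\notin Z$, and the orbit never reaches $x^*$. By Theorem~\ref{thm:select} or~\ref{thm:mipp}, $x^*$ is silent.

By Lemma~\ref{lem:lock} or Theorem~\ref{thm:mipp}, the point $\bar x$ of the orbit at some integer time $k$ is tied to $x^*$. The orbit up to that time is compact and misses $x^*$. Hence $x^*$ lies in a ball $B_l$ that is unvisited up to time $k$.

Fix $k$, $l$ and the coefficients other than $\Pi_l$. By Step 2, $F(\bar x)$ is fixed. The jet at $x^*$ has affinely independent gradients, is silent, and satisfies
\[
g_\lambda=0,\qquad \phi_i-f_i(\bar x)\text{ does not depend on }i\in I,
\]
for some $\lambda$ with support $I\ne[m]$. These are $n+|I|-1$ independent affine equations, while $\lambda$ has $|I|-1$ parameters. Silence adds at least one to the codimension, which is thus at least $n+1$. By Lemma~\ref{lem:jet} and a countable union, this event is null.

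\medskip\noindent\emph{Step 6: conclusion.}
For each $x_0$, the limit is almost surely proper. By Fubini's theorem, for almost every $F$ it is proper for almost every $x_0$. The equality of the objective errors follows from \eqref{eq:merit}.

Finally, let $z\in\mathcal P$ be nearest to $x_0$, with multiplier $\lambda$. For a solution starting at rest, Lemma~\ref{lem:conv} gives $f_\lambda(x)\le f_\lambda(x_0)$. Thus $\|x-z\|=O(\|x_0-z\|)$ at all times, uniformly for $x_0$ near $\mathcal P$. Since $\mathcal P$ has positive distance from $Z$, solutions starting close enough to $\mathcal P$ avoid $Z$. \qed

\medskip
For two objectives, the only improper solutions are the minimizers of $f_1$ and $f_2$. By Step 1 and symmetry, neither is silent for almost every $F$. This gives a statement with no restriction on the initial data or on meeting $Z$.

\begin{corollary}
Let $m=2$ and $n\ge2$. For almost every $F$, every orbit of \eqref{MITS} or \eqref{MIPP} stops or converges to a properly Pareto optimal solution. Under the assumptions of Theorem~\ref{thm:ag}, every sequence \eqref{AG} converges superlinearly or has a proper limit.
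\end{corollary}

\section{Conclusion}\label{sec:con}
The oscillations of inertial multiobjective methods have a useful effect. For generic strongly convex problems they carry almost every orbit of \eqref{MIPP}, and almost every orbit of \eqref{MITS} that avoids $Z$, to the relative interior of the Pareto set. There all objective errors eventually equal the merit function. Removing inertia, or damping beyond the critical value, destroys this effect.

Three cases remain outside the almost-everywhere theorem: trajectories that meet $Z$, dimensions $n<\max\{m,2m-3\}$, and the method \eqref{AG}. For them we have proved only the deterministic alternatives of Sections~\ref{sec:flow} and~\ref{sec:algo}. Convexity alone cannot replace strong convexity, since a constant objective makes every point an equilibrium. The nonsmooth strongly convex case is open.

\begin{thebibliography}{99}
\bibitem{AAC} S.~Adly, H.~Attouch, A.~Cabot, Finite time stabilization of nonlinear oscillators subject to dry friction, in \emph{Nonsmooth Mechanics and Analysis}, Springer, 2006.
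\bibitem{ACR} H.~Attouch, Z.~Chbani, H.~Riahi, Fast proximal methods via time scaling of damped inertial dynamics, \emph{SIAM J. Optim.} 29 (2019).
\bibitem{AGa} H.~Attouch, G.~Garrigos, Multiobjective optimization: an inertial dynamical approach to Pareto optima, arXiv:1506.02823.
\bibitem{AGo} H.~Attouch, X.~Goudou, A continuous gradient-like dynamical approach to Pareto-optimization in Hilbert spaces, \emph{Set-Valued Var. Anal.} 22 (2014).
\bibitem{BS} R.~I.~Bo\c t, K.~Sonntag, Inertial dynamics with vanishing Tikhonov regularization for multiobjective optimization, preprint, 2024.
\bibitem{Brammer} R.~F.~Brammer, Controllability in linear autonomous systems with positive controllers, \emph{SIAM J. Control} 10 (1972).
\bibitem{Cabot} A.~Cabot, Stabilization of oscillators subject to dry friction: finite time convergence versus exponential decay results, \emph{Trans. Amer. Math. Soc.} 360 (2008), 103--121.
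\bibitem{FS} J.~Fliege, B.~F.~Svaiter, Steepest descent methods for multicriteria optimization, \emph{Math. Methods Oper. Res.} 51 (2000).
\bibitem{Geoffrion} A.~M.~Geoffrion, Proper efficiency and the theory of vector maximization, \emph{J. Math. Anal. Appl.} 22 (1968).
\bibitem{Hamada} N.~Hamada, K.~Hayano, S.~Ichiki, Y.~Kabata, H.~Teramoto, Topology of Pareto sets of strongly convex problems, \emph{SIAM J. Optim.} 30 (2020); arXiv:1904.03615.
\bibitem{HLP} G.~H.~Hardy, J.~E.~Littlewood, G.~P\'olya, \emph{Inequalities}, 2nd ed., Cambridge University Press, 1952.
\bibitem{Hautus} M.~L.~J.~Hautus, Controllability and observability conditions of linear autonomous systems, \emph{Indag. Math.} 31 (1969).
\bibitem{Huang} C.~Huang, The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization, arXiv:2611.06125.
\bibitem{HSY} B.~R.~Hunt, T.~Sauer, J.~A.~Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992).
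\bibitem{JL} W.~Jiang, H.~Luo, An accelerated multiobjective gradient flow with implicit Hessian-driven damping, arXiv:2611.17813.
\bibitem{SP} K.~Sonntag, S.~Peitz, Fast convergence of inertial multiobjective gradient-like systems with asymptotic vanishing damping, \emph{SIAM J. Optim.} 34 (2024).
\bibitem{TFY} H.~Tanabe, E.~H.~Fukuda, N.~Yamashita, An accelerated proximal gradient method for multiobjective optimization, \emph{Comput. Optim. Appl.} 86 (2023).
\bibitem{TFYmerit} H.~Tanabe, E.~H.~Fukuda, N.~Yamashita, New merit functions for multiobjective optimization and their properties, \emph{Optimization} 73 (2024).
\bibitem{Yin} Y.~Yin, Fast convergence of multiobjective inertial gradient systems with time scaling, arXiv:2508.07254.
\end{thebibliography}
\end{document}
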